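# Short Quantum Proofs Make Spectrum Verification as Easy as Mixedness Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating the spectrum of a $d$-dimensional quantum state takes nearly $d^2$ copies. We show that a single untrusted quantum message removes this barrier. With a proof of $O(\epsilon^{-2}d\log d)$ qubits, the spectrum of any state can be verified to sorted total-variation error $\epsilon$ from $O(d/\epsilon^2)$ copies. This number of copies is optimal, whatever the length of the proof. The same protocol verifies von Neumann entropy, low rank, and the trace distance between two unknown states.

We also bound the proof length from below. Consider a verifier for the spectrum or the entropy, at a small constant precision, that uses $n\le cd^{3/2}$ copies. Its quantum proofs need $\Omega(d^2/n)$ qubits, and its classical proofs need $\Omega(d^4/n^2)$ bits. At the optimal $n=\Theta(d)$, the shortest quantum proof therefore has length $\widetilde\Theta(d)$ and the shortest classical proof has length $\widetilde\Theta(d^2)$. Our proof states are products of Slater determinants, and soundness against entangled proofs comes from an operator inequality for Jucys–Murphy elements.

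## 1 Introduction

The eigenvalues of a quantum state determine its entropy and its rank. When the state is half of a pure bipartite system, they also determine its entanglement. They are expensive to measure. Fanizza, O'Donnell and Wadhwa [FOW26] proved that spectrum estimation, entropy estimation and rank testing each require $d^{2-o(1)}$ copies, so none is much cheaper than learning the whole density matrix. Further work sharpened the bounds and covered other quantities, including trace distance [Wan26, BST26, CGW26].

Often somebody already knows the state, such as the maker of the device that prepares it, and wants to convince a skeptical user. One option is to send a classical description. The user can check it with $O(d/\epsilon^2)$ copies by state certification [BOW19], and then compute the eigenvalues. But this moves the cost $d^2$ from the copies to the message, almost all of which describes eigenvectors that the user never asked about. This leads to our question:

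> *Can the spectrum be verified from one message, with both the message and the number of copies far below $d^2$?*

We show that it can, and that both can be nearly linear in $d$ precisely when the message is allowed to be quantum. Below, $\mathrm{spec}(A)$ lists the eigenvalues of $A$ in non-increasing order, and $d^\downarrow_{\rm TV}$ is half the $\ell_1$ distance between sorted vectors.

**Definition 1.1.** A *verifier* receives $\rho^{\otimes n}\otimes\omega$, where the *proof* $\omega$ is an $m$-qubit state. It performs any measurement, and then rejects or outputs a vector $\hat\alpha$. It *verifies the spectrum to precision $\epsilon$* if the following hold for every $d$-dimensional state $\rho$.

- *Completeness.* For some $\omega$, with probability at least $2/3$ it outputs $\hat\alpha$ with $d^\downarrow_{\rm TV}(\hat\alpha,\mathrm{spec}(\rho))\le\epsilon$.
- *Soundness.* For every $\omega$, the probability that it outputs an $\hat\alpha$ with error above $\epsilon$ is at most $1/3$.

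The proof is *classical* if the verifier starts by measuring it in the standard basis. Verification of a real quantity is defined in the same way, with additive error.

**Theorem 1.2.** *For $d\ge2$ and $0<\epsilon\le1/2$, the spectrum can be verified to precision $\epsilon$ with $n=O(d/\epsilon^2)$ copies and a proof of $O(n\log d)$ qubits. For $\epsilon$ below a universal constant, $\Omega(d/\epsilon^2)$ copies are necessary with proofs of any length.*

Thus checking an arbitrary spectrum takes no more copies, up to a constant factor, than checking that a state is maximally mixed. The protocol also handles several other problems that are almost as hard as tomography.

**Theorem 1.3.** *Let $d\ge 2$ and $0<\epsilon\le1/2$. With $n$ copies and a proof of $O(n\log d)$ qubits, one can:*

1. *verify the von Neumann entropy to precision $\epsilon$, with $n=O(d\log^2(1/\epsilon)/\epsilon^2)$;*
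2. *accept states of rank at most $r$ given a suitable proof, and reject states $\epsilon$-far from all such states in trace distance given any proof, each with probability at least $2/3$, with $n=O(r/\epsilon^2)$;*
3. *verify the trace distance between two unknown states to precision $\epsilon$, with $n=O(d/\epsilon^2)$ copies of each.*

Our last result shows that the proof length is optimal up to a logarithm at constant precision, and that classical proofs must be far longer.

**Theorem 1.4.** *There are universal constants $\epsilon_0,c>0$ such that the following holds for all large $d$. Suppose the spectrum, or the entropy, is verified to precision $\epsilon_0$ with $n\le cd^{3/2}$ copies and a proof of length $m$. Then*

1. *$m\ge cd^2/n$;*
2. *if the proof is classical, $m\ge cd^4/n^2$.*

In particular, the least possible value of $n+m$ is $\widetilde\Theta(d)$ with quantum proofs and $\Omega(d^{4/3})$ with classical proofs. At a small constant precision the situation is as follows.

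| Proof | Copies | Shortest proof |
|---|---|---|
| None [FOW26, Wan26] | $\widetilde\Theta(d^2)$ | not applicable |
| Classical | $\Theta(d)$ | $\widetilde\Theta(d^2)$ bits |
| Quantum | $\Theta(d)$ | $\widetilde\Theta(d)$ qubits |

### 1.1 Technical Overview

#### 1.1.1 A proof that carries its own spectrum

Asking the prover for $O(d)$ more copies of $\rho$ is useless, since even honest copies would not reveal the spectrum. Instead, the prover sends a state whose permutation symmetry records the spectrum.

Let $\mu$ be the Young diagram whose rows are $n\cdot\mathrm{spec}(\rho)$, rounded down. For each column of $\mu$, of height $r$ say, the prover sends the Slater determinant of the top $r$ eigenvectors of $\rho$. Weak Schur sampling of this proof returns $\mu$ with certainty.

The symmetry also restrains a cheater. For every state of symmetry type $\mu$, the sum of the one-register marginals has spectrum majorized by $\mu$. The verifier estimates
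$$\mathrm{Tr}\rho^2-\tfrac2n\,\mathrm{Tr}(\rho\cdot\text{sum of marginals})+\|\mu/n\|_2^2$$
using swaps. This quantity is nearly zero for the honest proof, and it is at least $\|\mathrm{spec}(\rho)-\mu/n\|_2^2$ for every proof.

#### 1.1.2 Entangled proofs

A large mean does not give soundness. An entangled proof might make the statistic small most of the time and huge occasionally.

The fluctuations are governed by the Jucys–Murphy element that sums the swaps of one copy of $\rho$ with each proof register. We bound its second moment by the operator that gives the mean of the statistic (Lemma 5.1). A cheater can therefore raise the variance only by also raising the mean.

#### 1.1.3 Lower bounds

We draw the state as a GUE perturbation of $I/d$. The main step is to show that a fixed proof can serve only an $\exp(-\Omega(d^4/n^2))$ fraction of these states.

First, we compare $n$ copies with a classical Gaussian observation of signal-to-noise ratio $h=n/d^2$. Next, we condition the GUE on an event of probability $e^{-L}$. If $Lh^2\ll1$, the conditioned ensemble looks to the observer like a mixture of shifted Gaussians. Finally, we replace the Gaussian part by a sum of signed rank-one matrices. This preserves three moments and changes the fourth, so it changes the spectrum without being detected.

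A union bound over proofs gives the classical lower bound. For quantum proofs, matrix concentration shows that if $mh\ll1$, then one proof already serves most states.

### 1.2 Related Work

**Proofs for distributions.** Chiesa and Gur [CG18] introduced proof systems for distribution testing, including the approach of sending a full description and testing identity. Herman and Rothblum [HR22] verify label-invariant properties with $\widetilde O(\sqrt d)$ samples and communication, using interaction; see also [CPS+26]. Theorem 1.2 gives the corresponding square-root saving for quantum states with a single message.

**Quantum proofs.** Proofs for properties of quantum states and unitaries are studied in [SY23, JMSW24, CEH+24]. We know of no earlier non-interactive spectrum verifier whose copy count and proof length are both polynomially below $d^2$.

Generic proof-removal arguments [Aar06, HLM17] give product bounds like Theorem 1.4(1), up to lower-order factors. They do not distinguish classical from quantum proofs. Exponential separations between the two are known for oracle problems designed for that purpose [AK07, BHNZ25]. Our separation is quadratic and concerns a standard estimation problem.

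**Techniques.** Our statistic is the Hilbert–Schmidt estimator of Bădescu, O'Donnell and Wright [BOW19], with the copies of their second state replaced by the proof. Highest-weight vectors entered state estimation through Keyl's measurement [Key06].

The lower bounds keep the moment-matching viewpoint of [FOW26], with different ensembles. They also use Hermite unbiased estimators as in [CL11], Lindeberg's replacement method, and measure decomposition by Gaussian observations [Eld20, EM22].

### 1.3 Outlook

A factor of $\log d$ remains in the length of the quantum proof, and we have not determined its dependence on $\epsilon$. We also do not know whether either tradeoff in Theorem 1.4 is tight when $n$ is polynomially larger than $d$. In particular, it is possible that classical proofs require $n+m\ge d^{2-o(1)}$; we prove only $\Omega(d^{4/3})$.

### 1.4 Organization

Section 2 collects preliminaries and Section 3 gives a warmup. Section 4 defines the verifier and derives the main theorems from three propositions. Sections 5, 6 and 7 prove those propositions.

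## 2 Preliminaries

We write $\|\cdot\|_p$ for vector and Schatten norms, $\mathrm{tr}=\frac1d\mathrm{Tr}$, and $S(\rho)=-\mathrm{Tr}\,\rho\ln\rho$. The notation $B_u$ means the matrix $B$ acting on register $u$.

### 2.1 Permutations and Young diagrams

Let $\mu$ be a partition of $k=|\mu|$ with at most $d$ rows. Let $\mathcal V_\mu\subseteq(\mathbb C^d)^{\otimes k}$ be its isotypic component under Schur–Weyl duality. *Weak Schur sampling* is the projective measurement onto these subspaces. Put $\Gamma(B)=\sum_{u=1}^kB_u$.

**Fact 2.1** (see [GW09]).

1. The sum of all transpositions acts on $\mathcal V_\mu$ as the scalar $c(\mu)=\frac12\big(\|\mu\|_2^2-\sum_i(2i-1)\mu_i\big)$.
2. For Hermitian $B$, the largest eigenvalue of $\Gamma(B)$ on $\mathcal V_\mu$ is $\langle\mathrm{spec}(B),\mu\rangle$. A corresponding eigenvector in $\mathcal V_\mu$ is the tensor product, over the columns of $\mu$, of the Slater determinants $v_1\wedge\dots\wedge v_r$. Here $r$ is the height of the column, and $v_1,v_2,\dots$ are eigenvectors of $B$ in non-increasing order of eigenvalue.
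3. Under the subgroup $\mathrm U(d-1)$ fixing a unit vector, $\mathcal V_\mu$ splits into isotypic components labeled by partitions $\nu$ with $\nu_i\le\mu_i$ for all $i$.

For Hermitian $B$, define an operator on $\mathcal V_\mu$ by
$$H_\mu(B)=\|B\|_2^2-2\Gamma(B)+\|\mu\|_2^2 .$$
By Fact 2.1(2), $H_\mu(B)\succeq\|\mathrm{spec}(B)-\mu\|_2^2\ge0$.

### 2.2 Gaussian tools

Let $\mathbb H$ be the real space of traceless Hermitian $d\times d$ matrices, with inner product $\langle X,Y\rangle=d\,\mathrm{Tr}(XY)$. We write $|\cdot|$ for its norm and for the induced norm on tensors. Let $\mathcal B_R=\{X\in\mathbb H:\|X\|_\infty\le R\}$.

The letters $G$ and $Z$ denote independent standard Gaussian vectors in $\mathbb H$, that is, traceless GUE matrices. As $d\to\infty$, $(\mathrm{tr}\,G^2,\mathrm{tr}\,G^3,\mathrm{tr}\,G^4)\to(1,0,2)$ in probability. Also $G\in\mathcal B_3$ except with probability $e^{-\Omega(d)}$ [AGZ10].

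**Fact 2.2** (Girsanov's formula; see [Ver10]). Let $Y_t=tX+B_t$, where $B_t$ is a Brownian motion independent of $X$. Consider a compactly supported prior and a Gaussian prior for $X$. Let $P_t,P'_t$ be the resulting laws of $Y_t$, and let $a_t,a'_t$ be the resulting posterior means, as functions of $Y_t$. Then
$$\mathrm{KL}(P_T\|P'_T)=\tfrac12\int_0^T\mathbb E_{P_t}|a_t-a'_t|^2\,dt .$$

**Fact 2.3.** Let $F$ be a Lipschitz map from $\mathbb H$ to the Hermitian operators on $m$ qubits. Suppose $\sum_i(\partial_iF)^2\preceq hI$ almost everywhere, with derivatives taken in an orthonormal basis. Then
$$\mathbb E\|F(G)-\mathbb EF(G)\|_\infty\le2\sqrt{h(m+1)} .$$

Indeed, the Maurey–Pisier inequality [Pis86] bounds the left side by $\frac\pi2\mathbb E\|\sum_iZ_i\,\partial_iF(G)\|_\infty$. The bound for Gaussian matrix series [Tro15, Theorem 4.1.1] shows that this is at most $\frac\pi2\sqrt{2h\ln2^{m+1}}$.

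## 3 Warmup: normalized projectors

Suppose the prover claims that $\rho=P/r$ for some rank-$r$ projector $P$. Let $u_r=(1/r,\dots,1/r,0,\dots,0)$ be the claimed spectrum. The verifier asks for $r$ registers and checks that they are antisymmetric.

Let $E$ be the sum of their one-register marginals. Then $\mathrm{Tr}E=r$, and the Pauli exclusion principle gives $0\preceq E\preceq I$, however the registers are entangled. Hence $\mathrm{Tr}(\rho E)$ is at most the sum of the $r$ largest eigenvalues of $\rho$, and
$$\mathrm{Tr}\rho^2-\tfrac2r\mathrm{Tr}(\rho E)+\tfrac1r\ \ge\ \|\mathrm{spec}(\rho)-u_r\|_2^2 .$$

If the claim is true, the Slater determinant of the range of $P$ has $E=P$ and makes the left side zero. Both unknown terms on the left are expectations of swaps. The general verifier uses one Slater determinant per column of a Young diagram, and the remaining work is to control its variance.

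## 4 Construction and Proofs of Main Results

To treat one state and two states together, we use *signed samples*. A signed sample is a state
$$\tau=|{+}\rangle\langle{+}|\otimes\tau_++|{-}\rangle\langle{-}|\otimes\tau_-$$
of a classical sign and a $d$-dimensional register. Its *mean* is $A=\tau_+-\tau_-$, and $\|A\|_1\le1$.

A copy of $\rho$ with sign $+$ has mean $\rho$. A fair choice between $(+,\rho)$ and $(-,\sigma)$ has mean $(\rho-\sigma)/2$. For registers $i,j$ with signs $s_i,s_j$, let $K_{ij}=s_is_j\,\mathrm{SWAP}_{ij}$, where the swap acts on the $d$-dimensional parts.

**The verifier.** Fix $0<\delta\le1$ and let $n=\lceil300/\delta^2\rceil$. The verifier has $n$ signed samples, indexed by $t$. The proof has $n$ registers of dimension $2d+1$. Each is either blank or holds a sign and a vector in $\mathbb C^d$.

1. Measure whether each proof register is blank, positive or negative. Discard the blank ones and index the others by $u$.
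2. Apply weak Schur sampling to the positive registers and to the negative registers, obtaining $\mu^+$ and $\mu^-$. Reject if they have more than $d$ rows in total. Otherwise set
$$\hat\alpha=\tfrac1n(\mu_1^+,\mu_2^+,\dots,0,\dots,0,\dots,-\mu_2^-,-\mu_1^-)\in\mathbb R^d .$$
3. Measure the observable
$$T=\frac1{n(n-1)}\sum_{t\ne t'}K_{tt'}-\frac2{n^2}\sum_{t,u}K_{tu}+\|\hat\alpha\|_2^2 .$$
Output $\hat\alpha$ if the result is at most $\delta^2/2$, and reject otherwise.

**Theorem 4.1.** *For every signed sample with mean $A$, this procedure verifies $\mathrm{spec}(A)$ to $\ell_2$ error $\delta$.*

Condition on the outcomes of the first two steps. By convexity, we may assume that the remaining proof is a unit vector $\psi\in\mathcal V:=\mathcal V_{\mu^+}\otimes\mathcal V_{\mu^-}$.

Let $\Phi$ be a tensor product of purifications of the $n$ samples, and put $\alpha=\mathrm{spec}(A)$. Averaging $T$ over the samples leaves the operator
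$$H=\|A\|_2^2-\tfrac2n\big(\Gamma^+(A)-\Gamma^-(A)\big)+\|\hat\alpha\|_2^2$$
on $\mathcal V$, where $\Gamma^\pm$ acts on the proof registers of sign $\pm$. Fact 2.1(2), applied to $A$ and to $-A$, gives
$$\lambda_{\min}(H)=\|\alpha-\hat\alpha\|_2^2 .\tag{1}$$

The following variance bound is proved in Section 5.

**Proposition 4.2.** *For every vector $\psi\in\mathcal V$,*
$$\|(T-H)(\Phi\otimes\psi)\|^2\le\frac8n\langle\psi|H|\psi\rangle+\frac{20}{n^2}\|\psi\|^2 .$$

*Proof of Theorem 4.1.* **Completeness.** Round $n\alpha$ toward zero to obtain $\mu^\pm$. Then $|\mu^+|+|\mu^-|\le n$, and
$$\|\alpha-\hat\alpha\|_2^2\le\|\alpha\|_1/n\le1/n\le\delta^2 .$$
The prover sends the vectors of Fact 2.1(2) for $(A,\mu^+)$ and $(-A,\mu^-)$, padded with blanks. Step 2 returns $\mu^\pm$ with certainty.

The vector $\psi$ is an eigenvector of $H$ with eigenvalue at most $1/n$. By Proposition 4.2, the second moment of $T$ is at most $(1+8+20)/n^2$. So the verifier rejects with probability at most $116/(n\delta^2)^2<1/3$.

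**Soundness.** Suppose $\|\alpha-\hat\alpha\|_2>\delta$. Put $\theta=\delta^2/2$, $T'=T-\theta$ and $H'=H-\theta$. By (1), $H'\succeq\theta$, and hence $H\preceq2H'$. Since $n\delta^2\ge10$, we also have $20/n^2\preceq2H/n$. Proposition 4.2 therefore gives
$$\|(T-H)(\Phi\otimes\chi)\|^2\le\tfrac{20}n\langle\chi|H'|\chi\rangle\qquad\text{for all }\chi\in\mathcal V.\tag{2}$$

Let $P$ be the projector onto the non-positive eigenspaces of $T'$. For $s\ge0$, define
$$\phi(s)=Pe^{sT'}\big(\Phi\otimes e^{-sH'}\psi\big).$$
The verifier outputs $\hat\alpha$ with probability $\|\phi(0)\|^2$. Because $\|Pe^{sT'}\|_\infty\le1$, we have $\phi(s)\to0$ as $s\to\infty$. Moreover,
$$\phi'(s)=Pe^{sT'}(T-H)(\Phi\otimes e^{-sH'}\psi).$$
By (2),
$$\|\phi'(s)\|^2\le\frac{20}n\sup_{x\ge\theta}xe^{-2sx}\le\frac{20}{ens}\,e^{-s\theta}.$$
Integrating,
$$\|\phi(0)\|^2\le\frac{20}{en}\Big(\int_0^\infty s^{-1/2}e^{-s\theta/2}\,ds\Big)^2=\frac{80\pi}{en\delta^2}<\frac13 .$$
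This holds for every inaccurate outcome of Step 2, which proves soundness. ∎

### 4.1 Proofs of the upper bounds

*Proof of Theorem 1.2.* Apply Theorem 4.1 with $A=\rho$ and $\delta=\epsilon/\sqrt d$, and use Cauchy–Schwarz.

For the lower bound, fix an honest proof for $I/d$, and accept when the output is within $\epsilon$ of the uniform distribution. This distinguishes $I/d$ from all states more than $2\epsilon$ away from it in trace distance. That task requires $\Omega(d/\epsilon^2)$ copies [OW21]. ∎

*Proof of Theorem 1.3.* **Trace distance.** Take $A=(\rho-\sigma)/2$ and $\delta=\epsilon/\sqrt d$, and output $\|\hat\alpha\|_1$.

**Rank.** Take $A=\rho$ and $\delta=\epsilon/(4\sqrt r)$, and accept if $\sum_{i\le r}\hat\alpha_i\ge1-\epsilon/4$. An accurate $\hat\alpha$ passes when $\rho$ has rank at most $r$. Conversely, if an accurate $\hat\alpha$ passes, then the top $r$ eigenvalues of $\rho$ sum to at least $1-\epsilon/2$. In that case $\rho$ is within $\epsilon/2$ of a state of rank at most $r$.

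**Entropy.** Take $A=\rho$ and $\delta=\zeta/\sqrt d$, with $\zeta\le1$. Project $\hat\alpha$ onto the probability simplex in $\ell_2$, obtaining $\beta$, and output the Shannon entropy of $\beta$. If $\hat\alpha$ is accurate, then $\|\alpha-\beta\|_2\le\delta$.

For $z>0$ we have $|1+\ln z|\le1+\ln(1/\zeta)+\sqrt z+\ln_+(\zeta/z)$. Integrating between $x,y\ge0$ gives
$$|x\ln x-y\ln y|\le|x-y|\big(1+\ln(1/\zeta)+\sqrt{x+y}\big)+\zeta .$$
Average this over $(x,y)=(d\alpha_i,d\beta_i)$. The average of $(x-y)^2$ is at most $\zeta^2$, and the average of $x+y$ is $2$. By Cauchy–Schwarz, the two entropies differ by at most $\zeta(4+\ln(1/\zeta))$. It suffices to take $\zeta=\Theta(\epsilon/\log(1/\epsilon))$. ∎

### 4.2 Proof of the lower bounds

Fix $0<\kappa\le1/18$ and put $\rho_X=(I+\kappa X)/d$. For $X\in\mathcal B_9$ this is a state, and $\rho_X\succeq I/(2d)$.

Fix real constants $b_2,b_3,f_*$, and let
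$$f(X)=\mathrm{tr}(X^4+b_3X^3+b_2X^2).$$
Call $X\in\mathcal B_9$ *far* if $|f(X)-f_*|>1/20$. The next two propositions are proved in Sections 6 and 7.

**Proposition 4.3.** *There is $c_1>0$, depending only on the constants above, such that the following holds for all large $d$ and all $n\le c_1d^{3/2}$. Let $p(X)$ be the probability that some test accepts $\rho_X^{\otimes n}$. If $p(X)\le1/3$ for every far $X$, then*
$$\Pr\big[G\in\mathcal B_3\text{ and }p(G)\ge\tfrac12\big]\le\exp(-c_1d^4/n^2).$$

**Proposition 4.4.** *Let $0\preceq\Lambda\preceq I$ act on $n$ copies and $m$ qubits, and put $M(X)=\mathrm{Tr}_{\rm copies}[\Lambda(\rho_X^{\otimes n}\otimes I)]$. Let $\Pi$ be the nearest-point projection from $\mathbb H$ onto $\mathcal B_9$, and let $\overline M=\mathbb EM(\Pi G)$. Then*
$$\mathbb E\|M(\Pi G)-\overline M\|_\infty\le2\sqrt{n(m+1)}/d .$$

*Proof of Theorem 1.4.* For the spectrum take $b_2=b_3=0$. For the entropy take $b_2=6/\kappa^2$ and $b_3=-2/\kappa$. In both cases let $f_*=2+b_2$, and set
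$$\mathcal Y=\{X\in\mathcal B_3:|f(X)-f_*|\le1/50\}.$$
Then $\Pr[G\in\mathcal Y]\to1$. If $X\in\mathcal Y$ and $X'$ is far, then $|f(X)-f(X')|>0.03$.

This gap separates the quantity being verified. In the spectrum case, $x^4$ is $4\cdot9^3$-Lipschitz on $[-9,9]$, so the spectra of $\rho_X$ and $\rho_{X'}$ are at distance at least $0.03\kappa/(8\cdot9^3)$. In the entropy case, Taylor expansion gives, uniformly on $\mathcal B_9$,
$$\frac{12}{\kappa^4}\big(\ln d-S(\rho_X)\big)=f(X)+O(\kappa).$$
Choose $\kappa$ so that the error term is at most $0.01$. The two entropies then differ by at least $\kappa^4/1200$. Let $\epsilon_0$ be less than half of both gaps.

Turn the verifier into a test that accepts when the output is within $\epsilon_0$ of the correct answer for some $X\in\mathcal Y$. Its acceptance operator on the proof satisfies
$$\lambda_{\max}(M(X))\ge\tfrac23\ \text{ for }X\in\mathcal Y,\qquad M(X)\preceq\tfrac13I\ \text{ for far }X .$$
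Thus every fixed proof defines a test to which Proposition 4.3 applies.

If the proof is classical, each $X\in\mathcal Y$ is accepted with probability at least $2/3$ given one of the $2^m$ strings. Hence $1-o(1)\le2^m\exp(-c_1d^4/n^2)$, which gives part 2.

For part 1, suppose that $2\sqrt{n(m+1)}/d\le1/48$. By Proposition 4.4 and Markov's inequality, with probability at least $1/2$ we have both $G\in\mathcal Y$ and $\|M(G)-\overline M\|_\infty\le1/12$. In particular, $\lambda_{\max}(\overline M)\ge7/12$. On this event, a top eigenvector of $\overline M$ is accepted with probability at least $1/2$. This one proof contradicts Proposition 4.3. So $m+1\ge d^2/(96^2n)$, and part 1 follows. ∎

## 5 Variance Against Arbitrary Proofs

Adjoin a register $0$ to $\mathcal V_\mu$, and let $J=\sum_{u=1}^k\mathrm{SWAP}_{0u}$ be its Jucys–Murphy element. The next lemma says that $J$ acts like $B_0$ whenever the proof has small energy for $H_\mu(B)$.

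**Lemma 5.1.** *For every Hermitian $B$ and all unit vectors $a\in\mathbb C^d$ and $\psi\in\mathcal V_\mu$,*
$$\|(J-B_0)(a\otimes\psi)\|^2\le\langle\psi|H_\mu(B)|\psi\rangle+2|\mu| .$$

*Proof.* Choose a basis with $a=|1\rangle$. Put $k=|\mu|$ and $E_{ij}=\Gamma(|i\rangle\langle j|)$. Then
$$(J-B_0)(a\otimes\psi)=\sum_j|j\rangle\otimes(E_{1j}-B_{j1})\psi .$$
So the left side of the lemma is at most
$$N:=\|(E_{11}-B_{11})\psi\|^2+2\sum_{j>1}\|(E_{1j}-B_{j1})\psi\|^2 .$$

Let $B'$ be $B$ with its first row and column set to zero, and let $C=E_{11}^2+2\sum_{j>1}E_{j1}E_{1j}$. Expanding the squares gives
$$N=\big\langle\psi\big|\,\|B\|_2^2-2\Gamma(B)+C+2\Gamma(B')-\|B'\|_2^2\,\big|\psi\big\rangle .\tag{3}$$

We now diagonalize $C$. Let $\Sigma$ be the sum of all transpositions of the $k$ registers. Expand each transposition as $\sum_{i,j}|i\rangle\langle j|\otimes|j\rangle\langle i|$, and let $\Sigma'$ collect the terms with $i,j>1$. Sorting the other terms according to whether one or both indices equal $1$ gives
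$$\Sigma=\Sigma'+\binom{E_{11}}2+\sum_{j>1}E_{j1}E_{1j}-(k-E_{11}).$$

Consider the component of $\mathcal V_\mu$ labeled by $\nu$ in Fact 2.1(3). There, exactly $w=k-|\nu|$ registers are in the state $|1\rangle$, and the others carry the representation $\nu$ of $\mathrm U(d-1)$. So on this component $E_{11}=w$, $\Sigma=c(\mu)$ and $\Sigma'=c(\nu)$. It follows that $C$ acts as the scalar
$$2k-w+\|\mu\|_2^2-\|\nu\|_2^2-\sum_i(2i-1)(\mu_i-\nu_i)\ \le\ 2k+\|\mu\|_2^2-\|\nu\|_2^2 .$$

The operator $\Gamma(B')$ preserves this component. By Fact 2.1(2) in dimension $d-1$, it satisfies $2\Gamma(B')-\|B'\|_2^2\preceq\|\nu\|_2^2$ there. Adding the two bounds cancels $\nu$, so on all of $\mathcal V_\mu$,
$$C+2\Gamma(B')-\|B'\|_2^2\preceq2k+\|\mu\|_2^2 .$$
Substituting into (3) proves the lemma. ∎

For fixed $a$, the lemma is an operator inequality on $\mathcal V_\mu$. It therefore remains true when $\psi$ is entangled with other registers.

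*Proof of Proposition 4.2.* We may take $\|\psi\|=1$. Let $P_t$ project the $t$th purified sample onto its initial state. Decompose $T(\Phi\otimes\psi)$ into orthogonal components according to the set of indices $t$ for which $P_t=0$. Only sets of size at most two occur:

- The empty set contributes $\Phi\otimes H\psi$.
- A pair $\{t,t'\}$ contributes a vector of norm at most $2/(n(n-1))$.
- A singleton $\{t\}$ contributes $\frac2n(1-P_t)R_t(\Phi\otimes\psi)$.

In the last item,
$$R_t=s_t\Big(A_t-\frac{J_t^+-J_t^-}n\Big),$$
where $J_t^\pm$ is the sum of the swaps of sample $t$ with the proof registers of sign $\pm$. Hence
$$\|(T-H)(\Phi\otimes\psi)\|^2\le\frac4n\|R_1(\Phi\otimes\psi)\|^2+\frac4{n^2}.\tag{4}$$

Write $A=A_+-A_-$ for the decomposition into positive and negative parts. Up to its sign, $nR_1$ equals $(J_1^+-nA_+)-(J_1^--nA_-)$, with $A_\pm$ acting on the first sample. That sample is a mixture of pure states and is independent of the proof. Two applications of Lemma 5.1 give
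$$n^2\|R_1(\Phi\otimes\psi)\|^2\le2\big\langle\psi\big|H_{\mu^+}(nA_+)+H_{\mu^-}(nA_-)\big|\psi\big\rangle+4n .$$

Finally,
$$n^2H=H_{\mu^+}(nA_+)+H_{\mu^-}(nA_-)+2\Gamma^+(nA_-)+2\Gamma^-(nA_+),$$
and the last two terms are positive semidefinite. So $\|R_1(\Phi\otimes\psi)\|^2\le2\langle\psi|H|\psi\rangle+4/n$. Substituting into (4) completes the proof. ∎

## 6 A Fixed Proof Serves Few States

For random $X,X'\in\mathbb H$ and $h>0$, define
$$d_h(X,X')=d_{\rm TV}\big(X+Z/\sqrt h,\ X'+Z/\sqrt h\big),$$
where $Z$ is independent of $X$ and $X'$. We prove three lemmas about this distance and then combine them.

### 6.1 From copies to Gaussian observations

For an invertible state $\varrho$, let $\|\Delta\|_\varrho=\|\varrho^{-1/2}\Delta\|_2$. This is a Hilbert norm, it is multiplicative under tensor products, and $\|\Delta\|_1\le\|\Delta\|_\varrho$ by Cauchy–Schwarz. In this norm, $\varrho$ is a unit vector orthogonal to all traceless matrices.

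Let $\mathcal DY=\kappa Y/d$, so that $\rho_{X+Y}=\rho_X+\mathcal DY$. For $X\in\mathcal B_9$ and every $Y$ in the complexification of $\mathbb H$,
$$\|\mathcal DY\|_{\rho_X}^2\le2d\cdot\frac{\kappa^2}{d^2}\|Y\|_2^2\le\frac{|Y|^2}{d^2}.\tag{5}$$

**Lemma 6.1.** *Let $p(X)=\mathrm{Tr}(\Lambda\rho_X^{\otimes n})$ with $0\preceq\Lambda\preceq I$, and let $h=n/d^2$. For random $X,X'\in\mathcal B_9$,*
$$|\mathbb Ep(X)-\mathbb Ep(X')|\le2\sqrt{d_h(X,X')} .$$

*Proof.* Fix a point $X\in\mathcal B_9$. Given symmetric tensors $c_j\in\mathbb H^{\otimes j}$, let
$$\Delta=\sum_{U\subseteq[n]}\big(\mathcal D^{\otimes|U|}c_{|U|}\big)_U\otimes\rho_X^{\otimes U^c}.$$
Then $\mathrm{Tr}(\Lambda\Delta)=\sum_j\langle\nabla^jp(X),c_j\rangle/j!$. The summands of $\Delta$ are orthogonal in the norm of $\rho_X^{\otimes n}$. By (5),
$$\|\Delta\|_1^2\le\sum_j\binom njd^{-2j}|c_j|^2\le\sum_j\frac{h^j}{j!}|c_j|^2 .$$
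Taking $c_j=h^{-j}\nabla^jp(X)$ yields
$$\sum_{j\ge0}\frac{h^{-j}}{j!}|\nabla^jp(X)|^2\le1.\tag{6}$$

Gaussian convolution is invertible on polynomials. So there is a polynomial $g$ with $\mathbb Eg(X+Z/\sqrt h)=p(X)$ for every point $X$. By its Hermite expansion, $\mathbb Eg(X+Z/\sqrt h)^2$ equals the left side of (6).

Now let $X,X'$ be random, and let $Q,Q'$ be the densities of their noisy observations. Then
$$|\mathbb Ep(X)-\mathbb Ep(X')|^2=\Big|\int g\,(Q-Q')\Big|^2\le\int g^2(Q+Q')\cdot\int|Q-Q'|\le4d_h(X,X').\quad∎$$

### 6.2 Conditioning looks like shifting

**Lemma 6.2.** *Let $X$ be $G$ conditioned on a subset of $\mathcal B_3$ of probability $e^{-L}$, and let $0<h\le1$. There are a number $v\in[1/2,1]$ and a random $a\in\mathcal B_3$, independent of $G$, such that*
$$d_h(X,\ a+\sqrt v\,G)\le h\sqrt{2L}.$$

*Proof.* Let $Y_t=tX+B_t$, let $\mathcal F_t$ be its filtration, and let $a_t=\mathbb E[X\mid\mathcal F_t]$. By convexity, $a_t\in\mathcal B_3$. Put
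$$\xi_t=(1+t)a_t-Y_t .$$
For $s\ge t$ we have $\mathbb E[Y_s\mid\mathcal F_t]=Y_t+(s-t)a_t$, so $\xi_t$ is a martingale. Thus $q(t)=\mathbb E|\xi_t|^2$ is non-decreasing, and $\mathbb E|\xi_s-\xi_t|^2=q(s)-q(t)$.

Under the unconditioned Gaussian prior, the posterior mean would be $Y_t/(1+t)$. The law of $X$ has relative entropy $L$ with respect to that prior. Fact 2.2 and data processing give
$$\frac12\int_0^\infty\frac{q(t)}{(1+t)^2}\,dt\le L .$$
By monotonicity, $q(1)\le4L$. The interval $[0,1]$ contains at least $1/(2h)$ consecutive intervals of length $h$. For one of them, $[t,t+h]$, we have $q(t+h)-q(t)\le8Lh$.

Set $a=a_t$ and $v=1/(1+t)$. Conditional on $\mathcal F_t$, compare the true posterior of $X$ with the Gaussian $N(a,vI)$, viewing both as priors for the observations after time $t$. At time $s\ge t$, their posterior means are, respectively,
$$a_s=\frac{\xi_s+Y_s}{1+s}\qquad\text{and}\qquad\frac{(1+t)a_t+Y_s-Y_t}{1+s}=\frac{\xi_t+Y_s}{1+s}.$$
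By Fact 2.2, the expected divergence between the two conditional laws of $(Y_{t+h}-Y_t)/h$ is
$$\frac12\int_t^{t+h}\frac{q(s)-q(t)}{(1+s)^2}\,ds\le4Lh^2 .$$
After averaging over $\mathcal F_t$, these laws become those of $X+Z/\sqrt h$ and $a+\sqrt vG+Z/\sqrt h$. Convexity and Pinsker's inequality finish the proof. ∎

### 6.3 Changing the fourth moment

Let $\xi=s\,(xx^\dagger-I/d)$, where $x$ is a Haar-random unit vector and $s$ is an independent uniform sign. Let $W$ be a sum of $d+1$ independent copies of $\xi$.

We have $\|W\|_\infty\le\|\sum_ix_ix_i^\dagger\|_\infty+1+1/d$. Realize the $x_i$ as the normalized columns of a Gaussian matrix. The standard bounds on its operator norm and column lengths [AGZ10] then show that $W\in\mathcal B_6$ except with probability $e^{-\Omega(d)}$.

**Lemma 6.3.** *For every fixed $a\in\mathbb H$, $v\in[0,1]$ and $0<h\le1/2$,*
$$d_h(a+\sqrt vG,\ a+\sqrt vW)\le2(d+1)h^2,$$
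$$\mathbb Ef(a+\sqrt vW)-\mathbb Ef(a+\sqrt vG)=v^2\big(1-O(1/d)\big).$$

*Proof.* Write $G$ as a sum of $d+1$ independent copies of $\gamma=G/\sqrt{d+1}$, and replace them by copies of $\xi$ one at a time. For $Y\in\mathbb H$,
$$\mathbb E\langle\xi,Y\rangle^2=d^2\,\frac{\mathrm{Tr}Y^2}{d(d+1)}=\mathbb E\langle\gamma,Y\rangle^2 .$$
Both variables are symmetric, so their tensor moments agree through order three.

For fixed $B$, the polynomial $Y\mapsto f(B+Y)$ has degree four and leading part $\mathrm{tr}\,Y^4$. So each replacement changes $\mathbb Ef$ by
$$v^2(\mathbb E\,\mathrm{tr}\,\xi^4-\mathbb E\,\mathrm{tr}\,\gamma^4)=v^2\big(1/d+O(1/d^2)\big).$$
This proves the second claim.

For the first claim, let primes denote independent copies. We have $|\langle\xi,\xi'\rangle|=\big|d|x^\dagger x'|^2-1\big|$, and
$$\mathbb E(d|x^\dagger x'|^2)^j=d^j\Big/\binom{d+j-1}j\le j! .$$
Therefore $|\mathbb E\xi^{\otimes j}|^2=\mathbb E\langle\xi,\xi'\rangle^j\le2\,j!$. The same bound holds for $\gamma$, because
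$$\sum_j\frac{|\mathbb E\gamma^{\otimes j}|^2}{j!}=\mathbb Ee^{\langle\gamma,\gamma'\rangle}=\big(1-(d+1)^{-2}\big)^{-(d^2-1)/2}\le2 .$$

Let $\ell_\xi$ and $\ell_\gamma$ be the likelihood ratios of $\sqrt v\xi+Z/\sqrt h$ and $\sqrt v\gamma+Z/\sqrt h$ with respect to $Z/\sqrt h$. Under the latter law, Gaussian integration gives
$$\mathbb E(\ell_\xi-\ell_\gamma)^2=\sum_j\frac{(vh)^j}{j!}\big|\mathbb E\xi^{\otimes j}-\mathbb E\gamma^{\otimes j}\big|^2\le\sum_{j\ge4}8h^j\le16h^4 .$$
So the total variation distance is at most $2h^2$. Adding the other, independent summands cannot increase it. Summing over the $d+1$ replacements proves the claim. ∎

### 6.4 Proof of Proposition 4.3

Let $F\ge1$ be a constant that bounds $|f-f_*|$ on $\mathcal B_9$, and put $\eta=1/(160F)$. Repeat the test a constant number $k$ of times and threshold the number of acceptances. This gives a test on $kn$ copies with acceptance probability $\tilde p$, where $\tilde p\ge1-\eta$ wherever $p\ge1/2$, and $\tilde p\le\eta$ on far points. Put $h=kn/d^2$.

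Suppose the event in the proposition has probability $e^{-L}$ with $L<c_1d^4/n^2$. Let $X$ be $G$ conditioned on this event. Take $a$ and $v$ from Lemma 6.2, and put
$$X_1=a+\sqrt vG,\qquad X_2=a+\sqrt vW .$$
Both lie in $\mathcal B_9$ except with probability $e^{-\Omega(d)}$. Let $X_j'$ be $X_j$ conditioned on $\mathcal B_9$. For $j=1,2$, Lemmas 6.2 and 6.3 give
$$d_h(X,X_j')\le h\sqrt{2L}+2(d+1)h^2+o(1)\le k\sqrt{2c_1}+4k^2c_1^2+o(1).$$
Choose $c_1$ so small that this is at most $\eta^2$ for all large $d$.

By Lemma 6.1, $\mathbb E\tilde p(X_j')\ge1-3\eta$. Hence $X_j'$ is far with probability at most $3\eta/(1-\eta)\le4\eta$, and
$$|\mathbb Ef(X_j')-f_*|\le\tfrac1{20}+4\eta F<\tfrac1{10}.$$
Removing the conditioning changes this expectation by $o(1)$, because $\mathbb Ef(X_j)^2$ is at most polynomial in $d$. So $|\mathbb Ef(X_2)-\mathbb Ef(X_1)|\le1/5+o(1)$.

But $v\ge1/2$, so Lemma 6.3 makes this difference at least $1/4-o(1)$. This is a contradiction. ∎

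## 7 Concentration of the Acceptance Operator

*Proof of Proposition 4.4.* Let $h=n/d^2$. We first show that
$$\sum_i(\partial_iM(X))^2\preceq hI\qquad\text{for }X\in\mathcal B_9.\tag{7}$$

Put $\varrho=\rho_X^{\otimes n}$. Each derivative $\partial_i\varrho$ is a sum of $n$ terms, one per copy, and terms on different copies are orthogonal in $\|\cdot\|_\varrho$. By (5), the Gram matrix of the $\partial_i\varrho$ in this norm is at most $hI$.

Fix a unit proof vector $\psi$. Put $\phi_i=\partial_iM(X)\psi$ and
$$\Delta=\sum_i\partial_i\varrho\otimes|\psi\rangle\langle\phi_i| .$$
Then $\mathrm{Tr}(\Lambda\Delta)=\sum_i\|\phi_i\|^2$. On the other hand,
$$\|\Delta\|_1\le\big\|\varrho^{1/2}\otimes|\psi\rangle\langle\psi|\big\|_2\,\big\|(\varrho^{-1/2}\otimes I)\Delta\big\|_2\le\Big(h\sum_i\|\phi_i\|^2\Big)^{1/2}.$$
Thus $\sum_i\|\phi_i\|^2\le h$, which is (7).

The set $\mathcal B_9$ is closed and convex, so $\Pi$ is $1$-Lipschitz. Its Jacobian is therefore a contraction almost everywhere. By the chain rule, $M\circ\Pi$ satisfies (7) almost everywhere on $\mathbb H$. Fact 2.3 now gives the proposition. ∎
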